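# DIMENSION-FREE ESTIMATION OF BISIMULATION METRICS FOR CONTINUOUS MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation metrics quantify how differently two states of a Markov decision process behave. Ferns, Panangaden and Precup [SIAM J. Comput., 40 (2011), pp. 1662–1714] showed that on a compact state space these distances can be estimated by discretizing and sampling, at a cost that depends on the geometry of the space. We give a scheme that retains their convergence guarantee, and we determine its cost for Lipschitz systems driven by Gaussian noise, such as $s'=g_a(s)+\xi$. In every dimension, and without compactness, $\exp\exp(O(\ln^2(1/\varepsilon)))$ simulator calls per state give accuracy $\varepsilon$. This is optimal among all algorithms, up to the constant in the exponent. On the same class the earlier error bound can require $\exp\exp\exp(\Omega(\ln^2(1/\varepsilon)))$ samples. For factored processes of bounded in-degree our cost falls to $(1/\varepsilon)^{O(\ln(1/\varepsilon))}$, whatever the number of variables.

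**Key words.** bisimulation, metrics, Markov decision process, sample complexity, dimension reduction

**AMS subject classifications.** 90C40, 62C20, 68Q32, 60J05

## 1. Introduction

Control problems with many real variables are commonly modelled as Markov decision processes (MDPs), and commonly solved by treating similar states as one. Bisimulation is the exact form of this idea: it identifies states that earn the same rewards and move with the same probabilities to identified states. Bisimulation metrics [5, 13] replace the equivalence by a distance, defined recursively through optimal transport.

Ferns, Panangaden and Precup [6] constructed such a metric $\rho^*$ for continuous MDPs and showed that it controls differences of optimal values. Their central result is an approximation theorem. If a compact state space is replaced by a fine net, and each transition law by an empirical measure, then the resulting metric converges to $\rho^*$. Later work gave explicit sample bounds for finite models [3, 12], and rates for a related distance in fixed dimension [1]. All these bounds deteriorate with the number of states or with the dimension.

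The optimal value of one state, by contrast, can be estimated at a cost independent of the state space [8]. In this paper we find the corresponding cost for bisimulation distances in a standard model of continuous control, where the next state is a Lipschitz function of the current state and of Gaussian noise. We call such processes *regular*. Our contributions are the following.

(i) We bound the metric entropy of the set of all behaviours of regular processes, uniformly in the dimension (Theorem 3.4 and Corollary 3.5).

(ii) Our main result is an approximation scheme that converges for every Borel MDP. It needs $\exp\exp(O(\ln^2(1/\varepsilon)))$ calls per state on regular processes, and quasi-polynomially many on factored ones (Theorem 4.2).

(iii) We prove a matching lower bound for regular processes. We also show that on this class the guarantee of [6] can require exponentially more samples than ours (Theorem 5.1).

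The bound for regular processes is far too large for practical use, and (iii) shows that this is inherent in the problem.

The paper proceeds as follows. In § 2 we fix definitions and list the standard facts that we use. Section 3 contains the entropy bounds, § 4 the scheme and § 5 the lower bounds. Related work and open questions are discussed in § 6.

## 2. Background

Throughout, the finite action set $A$ and the discount factor $c\in(0,1)$ are fixed.

### 2.1. Bisimulation Metrics

An MDP consists of a Polish space $S$, Borel rewards $r^a_s\in[0,1]$ and Borel transition kernels $P^a_s$. We do not assume continuity. A *call* submits a pair $(s,a)$ and receives $r^a_s$ together with a fresh sample from $P_s^a$.

For a bounded Borel pseudometric $h$, the Kantorovich distance $W_h(P,Q)$ is the infimum of $\int h$ over all couplings of $P$ and $Q$. Put

$$F(h)(s,s')=\max_{a\in A}\big((1-c)|r^a_s-r^a_{s'}|+c\,W_h(P^a_s,P^a_{s'})\big).$$

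If $r$ is continuous and $P$ is weakly continuous, the iterates $F^t(0)$ converge to a continuous pseudometric $\rho^*$ whose kernel is bisimilarity [6, Theorem 3.12].

Suppose that $S$ is also compact. Let $[\cdot]$ map $S$ to a finite net $X$, with $\rho^*(s,[s])\le\sigma$ for all $s$. Let $P^a_{i,x}$ be the empirical measure of $i$ samples from $P^a_x$. Theorems 5.3 and 6.2 of [6] bound the error of the resulting metric, apart from an iteration error, by

$$\frac{2(2+c)}{1-c}\,\sigma+\frac{2c}{1-c}\max_{a\in A,\,x\in X}W_{\rho^*}(P^a_{i,x},P^a_x).\tag{2.1}$$

The second term tends to zero almost surely as $i\to\infty$. This is the result that we improve.

### 2.2. Spaces of Behaviours

Following the approach of [13], we place all MDPs in common spaces. Let $B_0$ be a single point. Let $B_t=([0,1]\times\mathcal P(B_{t-1}))^A$, where $\mathcal P$ denotes Borel probability measures, with the metric

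$$\rho\big((r_a,\nu_a)_a,(r'_a,\nu'_a)_a\big)=\max_a\big((1-c)|r_a-r_a'|+c\,W(\nu_a,\nu_a')\big),\qquad W=W_\rho.$$

Each $B_t$ is compact and has diameter at most 1. The *behaviour* $\beta_t(s)\in B_t$ of a state has as its $a$-component the reward $r_s^a$ and the image of $P^a_s$ under $\beta_{t-1}$. The maps $\beta_t$ are Borel.

**Lemma 2.1.** *In every MDP, $F^t(0)(s,s')=\rho(\beta_t(s),\beta_t(s'))$. These iterates increase to a fixed point $\rho^*$ of $F$, and $\rho^*-F^t(0)\le c^t$.*

*Proof.* By disintegration, every coupling of two image measures lifts to a coupling of the original measures. The identity follows by induction. The remaining claims hold because $F$ is monotone, contracts uniform distances by the factor $c$, and satisfies $0\le F(0)\le1-c$. □

In particular, distances within an MDP are unchanged when it is placed in a disjoint union with another. Since $F$ is homogeneous, scaling the rewards scales $\rho^*$.

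### 2.3. Regular and Factored Processes

We write $|\cdot|$ for the Euclidean norm, including that of a matrix regarded as a vector, and $\gamma$ for the standard Gaussian measure. Let $L\ge1$ and $\Delta\ge2$.

**Definition 2.2.** An MDP is *$L$-regular* if there are a metric $d$ on $S$, an integer $q$ and Borel maps $G_a:S\times\mathbb R^q\to S$ such that $G_a(s,\xi)$ has law $P^a_s$ when $\xi\sim\gamma$, and

$$|r^a_s-r^a_{s'}|\le L\,d(s,s'),\qquad d\big(G_a(s,\xi),G_a(s',\xi')\big)\le L\big(d(s,s')+|\xi-\xi'|\big).$$

The basic example is $s'=g_a(s)+\Sigma_a\xi$ on $\mathbb R^N$, with $L$-Lipschitz $g_a$ and rewards, and with $\Sigma_a$ of operator norm at most $L$. Degenerate noise is allowed. So is any Lipschitz image of Gaussian noise, such as uniform noise on a cube.

**Definition 2.3.** An MDP on $[0,1]^N$ is *$(\Delta,L)$-factored* if the following hold for each action.

- Each coordinate of the next state is a function of at most $\Delta$ current coordinates and of its own independent uniform variable on $[0,1]$.
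- The reward is a convex combination of functions of at most $\Delta$ coordinates each.
- All these functions take values in $[0,1]$ and are $L$-Lipschitz for the maximum norm.

Constants implied by $O(\cdot)$ depend only on $|A|$, $c$, $L$ and $\Delta$. They never depend on $S$, $q$ or $N$.

### 2.4. Mathematical Tools

An *$\alpha$-net* for a set is a collection of points, not necessarily in the set, that comes within distance $\alpha$ of each of its members. For $\zeta\le R$, a Euclidean ball or sphere of radius $R$ in $\mathbb R^k$ contains a $\zeta$-net of at most $(3R/\zeta)^k$ points.

On a compact metric space, $W(\nu,\nu')$ is the maximum of $\nu(g)-\nu'(g)$ over 1-Lipschitz $g$ [15]. If the diameter is at most 1, then $W$ is at most the total variation distance $\mathrm{TV}$.

Given $K$ averages, each of $i$ independent $[0,1]$-valued variables, the largest deviation of an average from its mean has expectation at most $\sqrt{\ln(2K)/(2i)}$. This is Hoeffding's maximal inequality.

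We also use five standard Gaussian facts; see [10, Chapter 11] and [14] for background.

**(G1)** A $b$-Lipschitz function is within $b/\sqrt D$, in $L^2(\gamma)$, of its orthogonal projection onto the polynomials of degree at most $D$. Indeed, its Hermite components $f_k$ satisfy $\sum_k k\|f_k\|^2=\mathbb E|\nabla f|^2$.

**(G2)** If $\xi,\xi'\sim\gamma$ are jointly Gaussian with cross-covariance $\theta I$, then $\mathbb P(\xi\in E,\ \xi'\in E)\le\gamma(E)^{2/(1+|\theta|)}$. This is the two-function form of Nelson's hypercontractive inequality.

**(G3)** For a standard Gaussian tensor $v$ in $\mathbb R^{n_0}\otimes\dots\otimes\mathbb R^{n_D}$, the maximum of $\langle v,u_0\otimes\dots\otimes u_D\rangle$ over unit vectors has expectation at most $\sum_l\sqrt{n_l}$. This follows from the Sudakov–Fernique inequality, since $1-\prod_l\theta_l\le\sum_l(1-\theta_l)$ for $\theta_l\in[-1,1]$.

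**(G4)** For $w\sim\gamma$ in $\mathbb R^n$ and $0<\eta\le1$, Chernoff's bound gives $\mathbb P(|w|\le\eta\sqrt n)\le(\eta\sqrt e)^n$.

**(G5)** $\mathrm{TV}(N(0,\Sigma),\gamma)\le2|\Sigma-I|$. For $|\Sigma-I|\le1/2$ this follows from Pinsker's inequality, and otherwise it is trivial.

## 3. Covering the Set of Behaviours

Fix a horizon $T\ge1$, and let $\omega=\sum_{j=1}^T|A|^j$ be the number of nonempty action words of length at most $T$. We construct nets in $B_t$, for $t\le T$, that serve all regular or factored processes at once.

### 3.1. Noise Models

It is convenient to forget the states and record rewards as functions of the noise.

**Definition 3.1.** A *model* $f$ of depth $t$ consists of independent noise variables $z_1,\dots,z_{t-1}$ and a real Borel function $f_w(z_1,\dots,z_j)$ for each word $w\in A^{j+1}$, $0\le j<t$. We put $\|f\|^2=\sum_w\mathbb Ef_w^2$.

For $u\in A^j$ and fixed $z=(z_1,\dots,z_j)$, the *residual* $f^{u,z}$ is the model of depth $t-j$ with functions $f_{uw}(z,\cdot)$.

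The behaviour $\beta(f)\in B_t$ is defined recursively. Its $a$-component consists of the number $f_a$, clipped to $[0,1]$, and the law of $\beta(f^{a,z_1})$. A model of depth 0 has the unique behaviour in $B_0$.

A state $s$ of a regular or factored MDP defines a model $f^s$. Here $f^s_{a_0\dots a_j}$ is the reward of $a_j$ at the state reached from $s$ under actions $a_0,\dots,a_{j-1}$ and noise $z_1,\dots,z_j$. By induction, $\beta(f^s)=\beta_t(s)$.

For $u\in A^j$ and $z=(z_1,\dots,z_{j-1})$, let $\nu^f_{u,z}$ be the law of $\beta(f^{u,(z,z_j)})$ when only $z_j$ is random.

**Lemma 3.2.** *Let $f$ and $g$ be models of depth $t\le T$.*

1. *If they have the same noise, then $\rho(\beta(f),\beta(g))\le\sum_w\mathbb E|f_w-g_w|\le\sqrt\omega\,\|f-g\|$.*
2. *Let $1\le j<t$. If they share $z=(z_1,\dots,z_{j-1})$ and all functions indexed by words of length at most $j$, then*
$$\rho(\beta(f),\beta(g))\le\sum_{u\in A^j}\mathbb E_z\,W(\nu^f_{u,z},\nu^g_{u,z}).$$

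*Proof.* By definition, $\rho(\beta(f),\beta(g))\le\sum_a\big(|f_a-g_a|+W(\nu^f_a,\nu^g_a)\big)$. When $z_1$ is shared, using the same value in both models gives $W(\nu^f_a,\nu^g_a)\le\mathbb E\rho(\beta(f^{a,z_1}),\beta(g^{a,z_1}))$. Both claims follow by iterating, with Cauchy–Schwarz for the last inequality of part 1. □

### 3.2. Reducing the Dimension of the Noise

We shall replace each Gaussian vector by a random linear image of a few random signs. A substitution of this type was introduced in [7]. What matters here is that the number of signs is only polylogarithmic in the number of outcomes whose probabilities must be preserved.

**Lemma 3.3.** *Let $Z:\mathbb R^q\to\{1,\dots,K\}$ be Borel, let $0<\delta\le1$, and let $k\ge4\delta^{-4}\ln^2K$ be a positive integer. Let $M$ be a standard Gaussian $q\times k$ matrix, and let $\eta$ be independent and uniform on $\{\pm k^{-1/2}\}^k$. Let $\nu$ be the law of $Z$ under $\gamma$, and $\nu_M$ the law of $Z(M\eta)$ given $M$. Then $\mathbb E\,\mathrm{TV}(\nu_M,\nu)\le\delta$.*

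*Proof.* For each fixed $\eta$ we have $M\eta\sim\gamma$. Hence $\mathbb E\nu_M=\nu$, and outcomes of $\nu$-probability zero may be discarded.

Let $\eta'$ be an independent copy of $\eta$ and put $\theta=\langle\eta,\eta'\rangle$. Given $\eta$ and $\eta'$, the vectors $M\eta$ and $M\eta'$ have cross-covariance $\theta I$. Put $\tau=2\ln K$. By (G2) and concavity,

$$\mathbb E\sum_y\frac{\nu_M(y)^2}{\nu(y)}\le\mathbb E\sum_y\nu(y)^{\frac{1-|\theta|}{1+|\theta|}}\le\mathbb E\,K^{\frac{2|\theta|}{1+|\theta|}}\le\mathbb Ee^{\tau|\theta|}.$$

Now $\theta$ is an average of $k$ independent signs, so $\mathbb E\theta^2=1/k$ and $\mathbb Ee^{2\tau|\theta|}\le2e^{2\tau^2/k}\le2e^2$. Using $e^x-1\le xe^x$ and Cauchy–Schwarz, we obtain

$$\mathbb E\sum_y\frac{(\nu_M(y)-\nu(y))^2}{\nu(y)}\le\mathbb Ee^{\tau|\theta|}-1\le\frac{\sqrt2\,e\,\tau}{\sqrt k}\le4\delta^2.$$

The sum on the left is at least $4\,\mathrm{TV}(\nu_M,\nu)^2$. □

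**Theorem 3.4.** *Let $D\ge1$ and $0<\delta\le1$. Put $\ell=\ln(3\omega\delta^{-3/2})$ and $\Lambda=6\omega^2\ell^2\delta^{-4}$. For each $1\le t\le T$ there is a set $\mathcal N\subseteq B_t$ with*

$$\ln|\mathcal N|\le\Lambda^{(2D)^T}$$

*and the following property. Let $f$ be a model of depth $t$ with standard Gaussian noise of any dimension $q$. If every $f_w$ is a polynomial of degree at most $D$ and $\|f\|^2\le\omega$, then $\beta(f)$ is within $7\omega\delta$ of $\mathcal N$.*

*Proof.* We first define the net, working backwards through $j=t-1,\dots,0$. Suppose that $k_{j+1},\dots,k_{t-1}$ have been chosen. Let $\eta_l$ be uniform on $\{\pm k_l^{-1/2}\}^{k_l}$, and put $\kappa_j=1+\sum_{l>j}k_l$.

Let $V_j$ be the Euclidean space of models of depth $t-j$ with noise $\eta_{j+1},\dots,\eta_{t-1}$ whose functions are polynomials of degree at most $D$. Counting monomials gives $\dim V_j\le\omega\kappa_j^D$. The ball of radius $\sqrt{\omega/\delta}$ in $V_j$ therefore has a $(\delta/\sqrt\omega)$-net $\mathcal N_j$ with

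$$\ln|\mathcal N_j|\le\ell\omega\kappa_j^D.$$

Let $Q_j:V_j\to\mathcal N_j$ be a Borel nearest-point map. Lemma 3.2(1) and Markov's inequality show that, for a random element $g$ of $V_j$,

$$\mathbb E\|g\|^2\le\omega\quad\Longrightarrow\quad\mathbb E\rho(\beta(g),\beta(Q_jg))\le2\delta.\tag{3.1}$$

If $j\ge1$, set $k_j=\lceil4\delta^{-4}(\ell\omega\kappa_j^D)^2\rceil$ and continue. Finally let $\mathcal N=\beta(\mathcal N_0)$.

We have $\kappa_{t-1}=1$ and $\kappa_{j-1}\le\Lambda\kappa_j^{2D}$. Hence $\kappa_0\le\Lambda^{(2D)^{T-1}}$ and $\ln|\mathcal N|\le\ell\omega\kappa_0^D\le\Lambda^{(2D)^T}$. Nothing so far depends on $f$ or $q$.

Now let $f$ be given, and take independent standard Gaussian $q\times k_l$ matrices $M_l$. Let $f^{[j]}$ be the model obtained by substituting $z_l=M_l\eta_l$ for all $l>j$. Then $f^{[t-1]}=f$ and $f^{[0]}\in V_0$.

We compare $f^{[j]}$ with $f^{[j-1]}$ by Lemma 3.2(2). For $u\in A^j$ and $z=(z_1,\dots,z_{j-1})$, write

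$$g(y)=(f^{[j]})^{u,(z,y)}\in V_j,\qquad y\in\mathbb R^q.$$

The map $g$ depends on $z$ and on the matrices $M_l$ with $l>j$, but not on $M_j$. The two laws to be compared are those of $\beta(g(z_j))$ and $\beta(g(M_j\eta_j))$, given $z$ and the matrices.

Unconditionally, the vectors $M_l\eta_l$ are independent standard Gaussians. So both $\mathbb E\|g(z_j)\|^2$ and $\mathbb E\|g(M_j\eta_j)\|^2$ are at most $\|f\|^2\le\omega$. By (3.1), replacing $g$ by $Q_jg$ moves each of the two laws by at most $2\delta$ in expected Kantorovich distance. By Lemma 3.3, applied conditionally to $Z=Q_j\circ g$, the two resulting laws are at expected distance at most $\delta$.

Each word $u$ thus contributes at most $5\delta$. Summing over $u$ and $j$, and applying (3.1) once more to $f^{[0]}$, we get

$$\mathbb E\rho\big(\beta(f),\beta(Q_0f^{[0]})\big)\le5\omega\delta+2\delta\le7\omega\delta.$$

Some choice of the matrices meets this bound. □

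**Corollary 3.5.** *Let $0<\alpha\le1$ with $\ln(1/\alpha)=O(T)$, and let $t\le T$. The behaviours $\beta_t(s)$ of all states of all $L$-regular MDPs have an $\alpha$-net $\mathcal N$ with $\ln|\mathcal N|\le\exp\exp(O(T^2))$.*

*Proof.* Iterating the inequalities of Definition 2.2 shows that each $f^s_w$ is $\sqrt TL^T$-Lipschitz in the noise. Take $\delta=\alpha/(8\omega)$ and $D=\lceil TL^{2T}\delta^{-2}\rceil$, and project each $f^s_w$ onto the polynomials of degree at most $D$.

By (G1) and Lemma 3.2(1), the behaviour moves by at most $\omega\delta$. The squared norm remains at most $\omega$, so Theorem 3.4 applies and the total error is at most $8\omega\delta=\alpha$. Both $D$ and $\Lambda$ are $e^{O(T)}$, so $(2D)^T\ln\Lambda=e^{O(T^2)}$. □

### 3.3. Factored Processes

Here Maurey's sampling argument [11] gives a much smaller net.

**Proposition 3.6.** *For $\alpha$ and $t$ as in Corollary 3.5, the behaviours $\beta_t(s)$ of all states of all $(\Delta,L)$-factored MDPs have an $\alpha$-net $\mathcal N$ with $\ln|\mathcal N|\le e^{O(T)}$.*

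*Proof.* Fix $s$ and put $k=\lceil4\omega^2/\alpha^2\rceil$. For each action, replace the reward by the average of $k$ of its terms, drawn independently according to their weights. Each $f_w^s$ changes by at most $k^{-1/2}$ in expected $L^1$ norm. By Lemma 3.2(1), some draw moves the behaviour by at most $\alpha/2$.

Tracing dependencies back from the chosen terms, we see that the new model involves at most $V=kT(|A|\Delta)^T$ coordinates. After relabelling, it is specified by their initial values, their dependency lists, and at most $|A|(V+k)$ Lipschitz functions of at most $\Delta+1$ variables.

Round these values and functions to uniform accuracy $\zeta=\alpha/(2\omega(T+1)L^T)$. Rounding on a grid leaves $\exp((L/\zeta)^{O(1)})$ possibilities for each function. An error $x$ in the coordinates becomes at most $Lx+\zeta$ after one step, so each $f_w$ changes by at most $(T+1)L^T\zeta$. The behaviour therefore moves by at most a further $\alpha/2$.

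Since $k$, $V$ and $1/\zeta$ are $e^{O(T)}$, there are at most $\exp(e^{O(T)})$ rounded models. □

## 4. A Distance Approximation Scheme

An empirical measure needs about as many samples as there are distinguishable successors. We avoid this cost by using the samples only to choose among candidate behaviours, in the manner of Yatracos [16]. The number of samples at each step then depends on the logarithm of the number of candidates.

Fix finite *dictionaries* $\mathcal D_t\subseteq B_t$ for $1\le t\le T$. For each pair $b,b'\in\mathcal D_t$ and each action $a$, choose a 1-Lipschitz function $g:B_{t-1}\to[0,1]$ with $\nu_a(g)-\nu'_a(g)=W(\nu_a,\nu'_a)$. Let $\mathcal G_t$ be the set of these functions, and define on $B_t$ the pseudometric

$$\rho'_t(b,b')=\max_a\Big((1-c)|r_a-r'_a|+c\max_{g\in\mathcal G_t}|\nu_a(g)-\nu_a'(g)|\Big).$$

Then $\rho_t'\le\rho$, with equality on $\mathcal D_t\times\mathcal D_t$. Figure 4.1 gives the estimator. It inspects only rewards, and passes sampled states back to the simulator unread.

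```
ESTIMATE(s, t)
  If t = 0, return the point of B_0.
  For each action a:
      make i calls at (s, a), obtaining r(s, a) and s_1, ..., s_i;
      run ESTIMATE(s_j, t - 1) independently for j = 1, ..., i;
      let nu_a be the empirical measure of the i results.
  Return the first element of D_t that is nearest,
      for rho'_t, to (r(s, a), nu_a)_a.
```

*Fig. 4.1. Pseudocode for estimating the behaviour of a state.*

**Lemma 4.1.** *Suppose that, for each $1\le t\le T$, we have $\ln|\mathcal D_t|\le H$ and $\mathcal D_t$ is an $\alpha$-net for $\beta_t(S)$. Put $\sigma_i=\sqrt{(H+\ln(2|A|))/i}$. Then* ESTIMATE$(s,T)$ *makes at most $T(|A|i)^T$ calls, and its output $\hat b$ satisfies*

$$\mathbb E\rho(\hat b,\beta_T(s))\le2^T(3\alpha+2\sigma_i).$$

*Proof.* The number of calls is $\sum_{t=1}^T(|A|i)^t$.

Let $E_t$ be the supremum over states of the expected error at depth $t$, so that $E_0=0$. Fix $s$ and $t\ge1$. Let $b=\beta_t(s)$, let $\tilde b$ be the empirical behaviour formed in Figure 4.1, and let $\hat b$ be the output. Choose $b^\circ\in\mathcal D_t$ within $\alpha$ of $b$. By the choice of $\hat b$,

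$$\rho(\hat b,b)\le\rho_t'(\hat b,b^\circ)+\alpha\le2\rho_t'(\tilde b,b^\circ)+\alpha\le2\rho_t'(\tilde b,b)+3\alpha.$$

The rewards in $\tilde b$ and $b$ agree. For $g\in\mathcal G_t$, the number $\tilde\nu_a(g)$ is an average of $i$ independent $[0,1]$-valued variables. Since $g$ is 1-Lipschitz, their mean is within $E_{t-1}$ of $\nu_a(g)$.

There are at most $|A|^2e^{2H}$ pairs $(a,g)$, so Hoeffding's maximal inequality gives $\mathbb E\rho_t'(\tilde b,b)\le E_{t-1}+\sigma_i$. Thus $E_t\le2E_{t-1}+3\alpha+2\sigma_i$, and the claim follows. □

We can now state the main result.

**Theorem 4.2.** *Let $0<\varepsilon\le1/2$, and let $T$ be the least integer with $c^T\le\varepsilon/2$. There is a scheme with integer parameters $i$ and $J$, depending otherwise only on $\varepsilon,A,c,L$ and $\Delta$, that works as follows. Given a finite set $X$ of states of any MDP, it makes at most $JT(|A|i)^T$ calls per state and returns a pseudometric $\hat\rho$ on $X$. Its error $\mathrm{Err}=\max_{X\times X}|\hat\rho-\rho^*|$ has these properties.*

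1. *For every MDP, if $J=i\to\infty$, then $\limsup\mathrm{Err}\le\varepsilon$ almost surely.*
2. *There is $i_0\le\exp\exp(O(\ln^2(1/\varepsilon)))$ such that, for every $L$-regular MDP and all $i\ge i_0$,*
$$\mathbb P(\mathrm{Err}>\varepsilon)\le|X|e^{-J/8}.$$
3. *For $(\Delta,L)$-factored MDPs the same holds with $i_0\le(1/\varepsilon)^{O(1)}$.*
4. *For every map $[\cdot]:S\to X$,*
$$\sup_{s,s'\in S}|\hat\rho([s],[s'])-\rho^*(s,s')|\le\mathrm{Err}+2\sup_s\rho^*(s,[s]).$$

*In particular, for failure probability $p\le1/2$ it suffices to make*

$$\exp\exp\big(O(\ln^2(1/\varepsilon))\big)\ln\frac{|X|}p\qquad\text{or}\qquad(1/\varepsilon)^{O(\ln(1/\varepsilon))}\ln\frac{|X|}p$$

*calls per state, in the regular and factored cases respectively.*

*Proof.* Put $\alpha=2^{-T}\varepsilon/192$. Then $T=O(\ln(1/\varepsilon))$ and $\ln(1/\alpha)=O(T)$.

For each $t$, list first the net of Proposition 3.6, then the net of Corollary 3.5, and then a dense sequence in $B_t$. Let $\mathcal D_t$ consist of the first $\lfloor e^{\sqrt i}\rfloor$ entries, so that we may take $H=\sqrt i$.

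For each $x\in X$, run ESTIMATE$(x,T)$ independently $J$ times. Let $b_x$ be an output that lies within $\varepsilon/6$ of more than half of the outputs, or the first output if there is none. This way of boosting confidence goes back to [9]. Return $\hat\rho(x,y)=\rho(b_x,b_y)$.

Suppose that $i$ is large enough that

$$2\sigma_i\le\alpha\quad\text{and each }\mathcal D_t\text{ is an }\alpha\text{-net for }\beta_t(S).\tag{4.1}$$

By Lemma 4.1, one run has expected error at most $\varepsilon/48$. Its error therefore exceeds $\varepsilon/12$ with probability at most $1/4$. By Hoeffding's inequality, except with probability $e^{-J/8}$, more than half of the runs have error at most $\varepsilon/12$.

On that event an output of the required kind exists. Any such output is within $\varepsilon/6$ of an accurate one, so $\rho(b_x,\beta_T(x))\le\varepsilon/4$. If this holds for all $x\in X$, Lemma 2.1 gives $\mathrm{Err}\le\varepsilon/2+c^T\le\varepsilon$.

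It remains to see when (4.1) holds. Its first condition holds for all $i$ beyond $O(\alpha^{-4})$. The second holds once $\sqrt i$ exceeds $\exp\exp(O(T^2))$ in the regular case, and once it exceeds $e^{O(T)}$ in the factored case. This proves parts 2 and 3.

For an arbitrary MDP, the second condition holds for all large $i$ because each $B_t$ is compact. Part 1 then follows from the Borel–Cantelli lemma. Part 4 is the triangle inequality. For the final statement take $i=i_0$ and $J=\lceil8\ln(|X|/p)\rceil$. □

Parts 1 and 4 recover the convergence guarantee of [6, Theorem 5.3]. Under its hypotheses $\rho^*$ is uniformly continuous, so a fine net $X$ gives a limiting uniform error of at most $3\varepsilon$. The coefficient of the discretization error is now 2, compared with $2(2+c)/(1-c)$ in (2.1) and $2/(1-c)$ in [12].

The size of such a net does depend on the dimension. It is needed only to tabulate $\rho^*$ on all of $S$, and not to estimate distances between given states.

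## 5. Lower Bounds

We now show that the cost for regular processes has the right form, and that the bound (2.1) cannot achieve it.

**Theorem 5.1.** *There are $C,\varepsilon_0>0$, depending only on $c$, such that for each $0<\varepsilon<\varepsilon_0$ there is a family of 1-regular MDPs with the following properties. Its members share a compact metric state space with three distinguished states $x,y,z$, and have continuous rewards and weakly continuous kernels.*

1. *Suppose that an algorithm makes at most $N$ calls and estimates $\rho^*(x,y)$ within $\varepsilon$, with probability at least $2/3$, on every member. Then*
$$N\ge\exp\exp(C\ln^2(1/\varepsilon)).$$
*The algorithm may be randomized and adaptive, may inspect states, and may make calls at any state.*
2. *The state $z$ is at distance 1 from all other states. In every member, if a probability measure $\nu$ with $i$ atoms satisfies $W_{\rho^*}(\nu,P^a_z)\le\varepsilon$, then*
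$$i\ge\exp\exp\exp(C\ln^2(1/\varepsilon)).$$

By part 1 and Theorem 4.2, the optimal number $N$ of calls for one distance in an $L$-regular MDP satisfies

$$\ln\ln N=\Theta(\ln^2(1/\varepsilon)).$$

Every fine net contains $z$. So part 2 shows that bringing (2.1) below $\varepsilon$ takes one more exponential, however the net is chosen.

In the construction all actions have the same effect, and we omit them. The idea is that a state encodes a low-dimensional surface of possible successors. Describing that surface takes many more parameters than describing one successor, and this growth compounds from step to step.

### 5.1. A Chain of Tensors

Let $T\ge4$ and $\lambda=e^{-C_1T}$. Choose $C_1=C_1(c)$ so large that, for all $T\ge4$,

$$\sqrt\lambda\le\tfrac12(1-c)c^{128T},\qquad\lambda\le(c/16)^T,\qquad\lambda\le(2000\,T\,6^T)^{-1}.\tag{5.1}$$

Put $m_0=128T$, $D_1=2T$, and $D_t=2^T$ for $2\le t\le T$. Define recursively

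$$e_t=\frac{m_t}{2\cdot8^t},\qquad n_t=\frac{e_{t-1}}{16D_t},\qquad p_t=n_t^{D_t},\qquad m_t=m_{t-1}p_t.$$

Then $n_1=2$, $n_2=T2^{T-1}$, and $n_{t+1}=n_t^{2^T+1}/8$ for $t\ge2$. All the dimensions are therefore integers, and

$$1\le m_{t-1}/n_t\le4\cdot16^T,\qquad\ln n_T\ge2^{T(T-2)}.\tag{5.2}$$

The *ideal chain* has layers $\mathbb R^{m_T},\dots,\mathbb R^{m_0}$. For $t\ge1$ we regard a point $v$ of layer $t$ as a linear map from $(\mathbb R^{n_t})^{\otimes D_t}$ to $\mathbb R^{m_{t-1}}$. It earns no reward and moves to $v\varphi$, where

$$\varphi=\frac{w_1}{|w_1|}\otimes\dots\otimes\frac{w_{D_t}}{|w_{D_t}|}$$

and the blocks $w_l\in\mathbb R^{n_t}$ are independent standard Gaussians.

From a point $v$ of layer 0 the chain proceeds deterministically. It earns $\Psi(v_1),\dots,\Psi(v_{m_0})$ in turn, where $\Psi$ is the standard normal distribution function, and then enters a sink with reward zero.

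Let $\rho^\circ$ be the bisimulation metric of this chain. On layer 0,

$$\rho^\circ(v,v')=(1-c)\sum_jc^{j-1}|\Psi(v_j)-\Psi(v_j')|\le|v-v'|.\tag{5.3}$$

We have $\mathbb E\varphi\varphi^\top=I/p_t$. Using the same $\varphi$ for both states, we find by induction that on layer $t$

$$\rho^\circ(v,v')\le\sqrt{m_0/m_t}\;|v-v'|.\tag{5.4}$$

The ideal chain will have to be truncated to make it regular. Put $R=\lambda^{-3}$. For $t\ge1$, let $C_t$ be the compact convex set of points $v$ in layer $t$ such that

$$|v(u_1\otimes\dots\otimes u_{D_t})|\le R\sqrt{m_{t-1}}\quad\text{for all unit vectors }u_l.$$

A *fault* occurs in layer $t\ge1$ if the state lies outside $C_t$, or if some block has $|w_l|<\sqrt{n_t}/R$. Let $\pi(v)$ be the probability that the chain started at $v$ ever has a fault.

If $v\sim\gamma$ in layer $T$, then the state in every later layer is standard Gaussian, because $|\varphi|=1$. By (G3), Markov's inequality and (G4),

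$$\mathbb E\pi(v)\le\sum_{t=1}^T\frac{(D_t+1)+2D_t}R\le4T2^T\lambda^3.$$

Hence, by (5.1), the set $U=\{v\in\mathbb R^{m_T}:\pi(v)\le\lambda^2/4\}$ has $\gamma(U)\ge0.99$.

Let $K_t$ be the set of points of layer $t$ with $\pi(v)\le4^{-t}$. Then $U\subseteq K_T$, and $K_t\subseteq C_t$ for $t\ge1$. Since $\mathbb E\pi(v\varphi)\le\pi(v)$, Markov's inequality gives

$$\mathbb P(v\varphi\notin K_{t-1})\le1/4\qquad(v\in K_t,\ t\ge1).\tag{5.5}$$

### 5.2. A Small-Ball Estimate

Put $a_t=\lambda(c/16)^t$. By (5.1), $a_t\ge\lambda^2$ for $t\le T$.

**Lemma 5.2.** *Every Borel set $Y\subseteq K_t$ of $\rho^\circ$-diameter at most $a_t$ satisfies $\gamma(Y)\le\lambda^{e_t}$.*

*Proof.* We use induction on $t$. We may assume that $Y$ contains a point $v'$.

Let $t=0$. By (5.3), each $v\in Y$ satisfies

$$|\Psi(v_j)-\Psi(v_j')|\le\frac{\lambda}{(1-c)c^{m_0}}\le\frac{\sqrt\lambda}2\quad\text{for all }j.$$

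Under $\gamma$ the numbers $\Psi(v_j)$ are independent and uniform on $[0,1]$. So $\gamma(Y)\le\lambda^{m_0/2}=\lambda^{e_0}$.

Let $t\ge1$, and write $n,D,p$ for $n_t,D_t,p_t$. We first cover the successors of $v'$. Take a $3\lambda^6$-net in the unit sphere of $\mathbb R^n$, and call the points $v'(u_1\otimes\dots\otimes u_D)$ with all $u_l$ in this net *centres*. There are at most $\lambda^{-6nD}\le\lambda^{-e_{t-1}/2}$ centres.

Since $v'\in C_t$, changing one factor at a time and using (5.4) shows that every successor of $v'$ has $\rho^\circ$-distance at most

$$3\lambda^6DR\sqrt{m_0}\le\lambda^2/4\le a_{t-1}/4$$

from some centre. Let $E$ be the set of points of $K_{t-1}$ within $a_{t-1}/2$ of a centre. By the induction hypothesis, $\gamma(E)\le\theta$, where $\theta=\lambda^{e_{t-1}/2}$.

Now let $v\in Y$. The transition laws of $v$ and $v'$ are at Kantorovich distance at most $a_t/c=a_{t-1}/16$. Thus, with probability at least $3/4$, the point $v\varphi$ is within $a_{t-1}/4$ of the set of successors of $v'$. Together with (5.5), this shows that the function $h(v)=\mathbb P(v\varphi\in E)$ is at least $1/2$ on $Y$.

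It remains to show that $h$ is rarely so large. Choose independent uniformly random orthonormal bases in the $D$ factors. Their tensor products form an orthonormal basis $\varphi_1,\dots,\varphi_p$, each member of which is distributed as $\varphi$. For a fixed basis and $v\sim\gamma$, the vectors $v\varphi_j$ are independent standard Gaussians. By Jensen's inequality over the basis, and then Fubini's theorem,

$$\int\theta^{-p\,h(v)}\,d\gamma(v)\le\mathbb E\,\theta^{-\#\{j\,:\,v\varphi_j\in E\}}\le\Big(1+\frac{\gamma(E)}\theta\Big)^p\le2^p.$$

Since $\theta^{1/4}\le1/2$, we conclude that

$$\gamma(Y)\le(2\sqrt\theta)^p\le\theta^{p/4}=\lambda^{e_{t-1}p/8}=\lambda^{e_t}.\qquad\square$$

### 5.3. Proof of Theorem 5.1

Given a small $\varepsilon$, take the largest $T$ with $\varepsilon<\lambda^9/8$. Then $T=\Theta(\ln(1/\varepsilon))$, and (5.2) gives $n_T\ge\exp\exp(C\ln^2(1/\varepsilon))$ for a suitable $C$.

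*The family.* Let $C_0$ be the ball of radius $R\sqrt{m_0}$ in layer 0, and let $\Pi_t$ be the Euclidean projection onto $C_t$. The state space is the disjoint union of the following pieces: the sets $C_T,\dots,C_1$, the $m_0$ copies of $C_0$ used to pay out rewards, the sink, and three points $x,y,z$. Put $d(v,v')=\min(1,\lambda^7|v-v'|)$ within a piece and $d=1$ between pieces. This is a compact metric space.

A state $v\in C_t$, $t\ge1$, moves to $\Pi_{t-1}(v\tilde\varphi)$, where

$$\tilde\varphi=\bigotimes_{l=1}^{D_t}\frac{w_l}{\max(|w_l|,\sqrt{n_t}/R)}.$$

From $C_0$ onwards the chain behaves as before, except that rewards are multiplied by $\lambda^7$.

Members of the family are indexed by pairs $v,v'\in\mathbb R^{m_T}$. The states $x,y,z$ earn no reward. The state $x$ moves as $\Pi_Tv$ does, and $y$ moves as $\Pi_Tv'$ does. The state $z$ moves to $\Pi_T\xi$, where $\xi\sim\gamma$ in $\mathbb R^{m_T}$. We read the blocks $w_l$ from disjoint coordinates of the same noise vector $\xi$.

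*Regularity.* The rewards are 1-Lipschitz for $d$. For fixed noise, transitions do not increase $d$, because $|\tilde\varphi|\le1$ and projections are nonexpansive.

Each factor of $\tilde\varphi$ is $(R/\sqrt{n_t})$-Lipschitz in its block. So for a fixed state in $C_t$, the next state is a function of the noise with Euclidean Lipschitz constant at most

$$R^2\sqrt{D_tm_{t-1}/n_t}\le\lambda^{-6}\cdot2\cdot6^T\le\lambda^{-7}.$$

The same bound holds at $x$, $y$ and $z$. Thus every member is 1-regular, which also gives the stated continuity.

*Separation.* Before the rewards are scaled, place a member alongside the ideal chain in a disjoint union. Run the two chains from $u\in\mathbb R^{m_T}$ and from $\Pi_Tu$ with the same noise. They earn identical rewards unless a fault occurs. Using this coupling at each iteration of $F$ shows that the two starting states are at distance at most $\pi(u)$.

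It follows that, for any state $s$ of the member, the set

$$\{u\in U:\rho^*(\Pi_Tu,s)\le\lambda^9/4\}$$

has $\rho^\circ$-diameter at most $\lambda^2\le a_T$. By Lemma 5.2,

$$\gamma\{u\in U:\rho^*(\Pi_Tu,s)\le\lambda^9/4\}\le\lambda^{e_T}.\tag{5.6}$$

*Part 2.* Suppose that $\nu$ has $i\le\lambda^{-e_T}/4$ atoms. By (5.6), with probability at least $0.99-0.25>1/2$, the successor of $z$ is farther than $\lambda^9/4$ from every atom. Then $W_{\rho^*}(\nu,P_z)\ge\lambda^9/8>\varepsilon$. Since $\lambda^{-e_T}/4\ge e^{n_T}$, part 2 follows.

*Part 1.* Draw $v\sim\gamma$. Under the null hypothesis put $v'=v$, so that $\rho^*(x,y)=0$. Under the alternative draw $v'\sim\gamma$ independently. Distances within $C_T$ do not depend on the member, so (5.6) with $s=\Pi_Tv'$ shows that under the alternative

$$\rho^*(x,y)=\rho^*(\Pi_Tv,\Pi_Tv')>\lambda^9/4>2\varepsilon$$

with probability at least $0.98$. A successful algorithm therefore returns a value at most $\varepsilon$ with probability at least $2/3$ under the null hypothesis, and at most $1/3+0.02$ under the alternative.

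Write $n=n_T$, $m=m_{T-1}$ and $p=p_T$. By (5.2), $m\le n^2$, and since $D_T\ge16$ we have $p\ge n^{16}$. Suppose that the algorithm makes at most $n$ calls. The members differ only at $x$ and $y$, so it can be simulated from $n$ successors of each of these two states.

By the bound $\gamma(U)\ge0.99$ and by (G4), outside an event of probability at most $0.02+2nD_Te^{-n}\le0.03$, these successors are the images under $\Pi_{T-1}$ of

$$v\varphi_1,\dots,v\varphi_n,\quad v'\varphi_{n+1},\dots,v'\varphi_{2n},\tag{5.7}$$

where the $\varphi_j$ are independent copies of $\varphi$.

Under either hypothesis, given the $\varphi_j$, the vector (5.7) is centred Gaussian with covariance $\Gamma\otimes I_m$. The matrix $\Gamma$ has unit diagonal, and each off-diagonal entry is $\langle\varphi_j,\varphi_k\rangle$ or 0. We have $\mathbb E\langle\varphi_j,\varphi_k\rangle^2=1/p$ for $j\ne k$. By (G5), the total variation distance from the law of (5.7) to $\gamma$ is at most

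$$2\sqrt m\;\mathbb E|\Gamma-I|\le4n\sqrt{m/p}\le4n^{-6}\le0.01.$$

So under each hypothesis the law of the data is within $0.04$ of one fixed law. The probability of any event then differs between the hypotheses by at most $0.08$, which contradicts the gap found above. Hence $N>n_T$. □

## 6. Conclusions

For Lipschitz systems with Gaussian noise, the dimension-free sample complexity of a bisimulation distance is $\exp\exp(\Theta(\ln^2(1/\varepsilon)))$. The same mechanism explains both bounds. Each step backwards in time raises the number of relevant parameters to a power that is polynomial in $1/\varepsilon$, and about $\ln(1/\varepsilon)$ steps matter. Choosing among candidate behaviours costs a power of this number of parameters, whereas an accurate empirical measure can cost its exponential.

### 6.1. Related Work

The metric and the estimation problem are those of [6], which builds on [5] and on the work of van Breugel and Worrell; see [13]. Tao, Xu and You [12] sharpen the aggregation bound of [6] and give closed-form sample sizes for finite MDPs. Calo et al. [3] estimate distances between finite Markov chains from sample streams, with bounds polynomial in the numbers of states.

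Backhoff et al. [1] obtain dimension-dependent rates for the adapted Wasserstein distance. Catalano and Lavenant [4] show that empirical measures can converge more slowly than any polynomial rate once the Kantorovich construction is nested twice. For optimal values, the recursive sampling tree is due to Kearns, Mansour and Ng [8], and Belomestny [2] determines the cost for Lipschitz MDPs up to constants in the exponent. We know of no earlier determination of the dimension-free cost of $\rho^*$ for regular processes.

Several of our tools are borrowed. Ghazi, Kamath and Raghavendra [7] introduced the reduction of Gaussian polynomials by a random linear substitution, in order to preserve correlations. Selection from a net by pairwise test functions is due to Yatracos [16], and the sparsification in Proposition 3.6 is Maurey's [11]. The steps specific to this paper are the backward reduction of Theorem 3.4, which preserves nested conditional laws, and the construction and analysis in § 5.

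### 6.2. Future Work

Our upper and lower bounds have different constants in the top exponent, and their sharp dependence on $c$ and $L$ is open. We have counted only simulator calls. The dictionaries are very large, and we make no claim of efficient running time.

The authors of [6] anticipated savings from factored representations. Theorem 4.2 confirms this for sample complexity under Definition 2.3, but we have no matching lower bound there. It would be interesting to know whether polynomially many calls suffice.

## References

[1] J. Backhoff, D. Bartl, M. Beiglböck, and J. Wiesel, *Estimating processes in adapted Wasserstein distance*, Ann. Appl. Probab., 32 (2022), pp. 529–550.

[2] D. Belomestny, *The cost of solving a discounted Bellman equation at one state*, arXiv:2612.24076, 2026.

[3] S. Calo, A. Jonsson, G. Neu, L. Schwartz, and J. Segovia-Aguas, *Distances for Markov chains from sample streams*, arXiv:2505.18005, 2025.

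[4] M. Catalano and H. Lavenant, *Hierarchical integral probability metrics: A distance on random probability measures with low sample complexity*, arXiv:2402.00423, 2024.

[5] J. Desharnais, V. Gupta, R. Jagadeesan, and P. Panangaden, *Metrics for labelled Markov processes*, Theoret. Comput. Sci., 318 (2004), pp. 323–354.

[6] N. Ferns, P. Panangaden, and D. Precup, *Bisimulation metrics for continuous Markov decision processes*, SIAM J. Comput., 40 (2011), pp. 1662–1714.

[7] B. Ghazi, P. Kamath, and P. Raghavendra, *Dimension reduction for polynomials over Gaussian space and applications*, in Proceedings of the Computational Complexity Conference, 2018; arXiv:1708.03808.

[8] M. Kearns, Y. Mansour, and A. Y. Ng, *A sparse sampling algorithm for near-optimal planning in large Markov decision processes*, Machine Learning, 49 (2002), pp. 193–208.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

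[10] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[11] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[12] Z. Tao, W. Xu, and X. You, *A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications*, arXiv:2509.18714, 2025.

[13] F. van Breugel and J. Worrell, *A behavioural pseudometric for probabilistic transition systems*, Theoret. Comput. Sci., 331 (2005), pp. 115–142.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[15] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.

[16] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist., 13 (1985), pp. 768–774.
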